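# Three Rates for Learning Symbolic Reward Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** Symbolic Reward Machines (SRMs) replace the labeling function of a Reward Machine by guards over the raw environment state. The thresholds in these guards can be learned from experience. We ask how the number of episodes needed for this grows with the episode length $H$. For every SRM with unknown box thresholds, we prove that the optimal sample complexity has order $1$, $\log\log H$, or $\log H$. No other rate occurs. Each of the three rates arises from a single unknown interval, and it is decidable whether the rate is $\log H$. The core of the proof is a gap theorem for a broad generalization of the Tower of Hanoi: if legal steps stay legal when agents are removed, then moving a line of $k$ finite-state agents takes either polynomial time or time at least $\exp(k^{c})$.

## 1 Introduction

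In Reinforcement Learning, the reward for a step often depends on earlier events. For example, a robot may be paid for returning to its base only after it has visited an office. Reward Machines [1] describe such rewards by a finite automaton, and JIRP [2] infers this automaton from episodes. Both rely on a labeling function that reports when the robot is in the office.

Krug and Neider [3] remove this requirement. Their Symbolic Reward Machines (SRMs) test the environment state directly, with guards such as $x\ge b_1\wedge x<b_2$, and their algorithm LSRM-FT infers the thresholds. Their analysis concerns convergence in the limit and does not address how much data the missing labels cost. With known labels, boundedly many states, and finitely many reward values, there are finitely many candidate machines. The number of episodes needed is then bounded independently of their length. With unknown thresholds, long episodes can be harder, because a late reward may be due to any earlier position.

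We determine the possible dependences on the length. We call an SRM with unknown box thresholds a *sketch*. Learning a nontrivial sketch from episodes of length at most $H$, with error $\varepsilon$ and confidence $1-\delta$, takes
$$\Theta\!\left(\frac{\rho(H)+\log(1/\delta)}{\varepsilon}\right)\text{ episodes},\qquad \rho(H)\in\{1,\ \log\log H,\ \log H\}.$$
The proof has two parts. First, we show that the sample complexity is governed by the logarithm of a combinatorial quantity, the conflict number. Second, we show that the conflict number is bounded, polylogarithmic, or polynomial in $H$. The running example of Krug and Neider has the constant rate. A single unrewarded subtask can cause the rate $\log H$, and a task based on the Tower of Hanoi has the rate $\log\log H$.

There is related work in learning theory. Zhou and Li [4] also fill holes in a fixed reward machine, but from demonstrations. Sabato and Tishby [5] prove a logarithmic dependence on the bag size in multi-instance learning, which is the effect behind the rate $\log H$. For learning complete output sequences, Joshi et al. [6] give an upper bound that is logarithmic in the length. Hanneke, Mehalel, and Moran [7] remove this dependence when the class of next-output rules has finite dimension, and Li [8] obtains the optimal bound in that dimension. Applied directly to a sketch, Li's theorem gives $O(\log H)$, because the dimension can itself grow with $H$. We apply it to a class built for the purpose and obtain a tight bound for every sketch. When only the final output is observed, general next-output rules realize essentially every rate between constant and linear [7]. The restriction to three rates is thus a feature of finite-state machines with box guards.

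Our gap theorem also has predecessors for specific systems. Szegedy [9] and Chen and Shen [10] prove lower bounds of the form $\exp(k^c)$ for the Tower of Hanoi with several pegs. Berend and Sapir [11] separate exponential from subexponential variants on digraphs. For games with unordered populations, Bertrand et al. [12] prove polynomial synchronization times. Our theorem covers arbitrary rules that are preserved under removing agents from a line. Its sweep rule is an ordered analogue of stabilization in the theory of distance automata, a theory that Colcombet et al. [13] apply to unordered populations.

## 2 Preliminaries

In this section, we define sketches and their sample complexity, and we state the results that we use.

Environment states are vectors in $\mathbb R^d$, whose components we call variables. Each variable has finitely many *thresholds*. A threshold is either a rational constant or a *hole*, that is, an unknown real number. An *atom* has the form $x\ge b$ or $b'\ge b$, where $b$ and $b'$ are thresholds of the variable $x$.

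**Definition 1 (Sketch).** A sketch $C$ with $p$ holes consists of a finite set $Q$ of SRM states, an initial state $q_0$, and finitely many transitions. Each transition carries a real reward and a guard, which is a Boolean combination of atoms. For all hole values $\theta\in\mathbb R^p$, every SRM state, and every environment state, exactly one outgoing transition has a true guard.

Each $\theta$ defines an SRM $C_\theta$, which we call an *instance*. An *episode* is a finite, possibly empty sequence $w$ of environment states, and $C_\theta(w)$ is the resulting reward sequence. A sketch is *nontrivial* if two instances differ on some episode.

A hole may occur in several guards. Atoms $b'\ge b$ can serve as Boolean unknowns, so a sketch can also leave its transitions open or select rewards from a known finite set. As an example, consider the Office World task of [3]. The robot receives rewards 1, 2, and 10 for visiting two offices and its starting position in this order. Replacing the boundaries of these three locations by holes gives a sketch.

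**Definition 2 (Sample complexity).** The sample complexity $M(H,\varepsilon,\delta)$ is the least $N$ for which some learner has the following guarantee. Let $\theta$ be arbitrary, and let $\mathcal D$ be any distribution on episodes of length at most $H$. From $N$ independent examples $(w,C_\theta(w))$ with $w\sim\mathcal D$, the learner outputs, with probability at least $1-\delta$, a predictor $g$ with $\Pr_{w\sim\mathcal D}[g(w)\ne C_\theta(w)]\le\varepsilon$.

Throughout, $\varepsilon,\delta\le 1/100$, the length $H$ is sufficiently large, and constants may depend on the sketch. We use four known results.

- **Finite basis [14].** Let $L$ be a set of words over a finite alphabet that is closed under deleting letters. For some $\ell$, a word belongs to $L$ if and only if all its scattered subwords of length at most $\ell$ do.
- **Piercing [15].** Consider finitely many sets, each a nonempty union of at most $p$ closed intervals on a line. If no $k+1$ of them are pairwise disjoint, then some $2p^2k$ points meet all of them.
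- **Homogeneous subsets [16].** Consider a graph on $n$ points of a Euclidean space whose edges are defined by a fixed Boolean combination of polynomial inequalities. It has a clique or an independent set of size $n^c$, where $c>0$ depends only on the formula.
- **Learning sequences [8, Theorem 1.1].** Let $G$ be a class of rules that map an input and the earlier outputs to the next output. Iterate each rule until a common stopping condition holds, and assume that it always does. The complete output sequences are learnable, in the sense of Definition 2, from $O((D+\log(1/\delta))/\varepsilon)$ examples, where $D$ is the DS dimension of $G$. About this dimension we only need that $G$ has at least $2^D$ distinct restrictions to some $D$ arguments.

## 3 The Conflict Number

In this section, we reduce the sample complexity to a counting problem.

The *shape* of a finite list of vectors in $\mathbb R^p$ records the outcome ($<$, $=$, or $>$) of every comparison between two values of the same variable. These values are the entries of all vectors in the list and the constants of the sketch. If two lists have the same shape, then increasing bijections of the axes that fix the constants map one list to the other. Applying these bijections to environment states preserves the truth of all atoms. We call this fact *invariance*.

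**Definition 3 (Conflict number).** Pairs $(\theta_1,\theta_1'),\dots,(\theta_k,\theta_k')$ are *independent* if the $2^k$ lists that take one vector from each pair all have the same shape. They are *in conflict* on an episode $w$ if there are reward sequences $y,y'$ that differ exactly in their last entry and satisfy $C_{\theta_i}(w)=y$ and $C_{\theta_i'}(w)=y'$ for all $i$. The conflict number $\nu(H)$ is the largest number of independent pairs in conflict on one episode of length at most $H$.

A value of a variable $x$ *separates* a pair if some atom $x\ge b$ is true for exactly one of its two vectors.

**Lemma 1.** *Among independent pairs, each value of a variable separates at most one. In particular, $\nu(H)\le dH$.*

*Proof.* Suppose that $x$ separates two pairs. Then one hole takes values $b\le x<b'$ in the first pair, and one hole takes values $c\le x<c'$ in the second. Since $b<c'$ and $b'>c$, two selections have different shapes. For the second claim, the two vectors of a pair have the same shape, so they can only receive different rewards if a value in the episode separates them. ∎

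**Theorem 1 (Characterization).** *Every nontrivial sketch satisfies*
$$M(H,\varepsilon,\delta)=\Theta\!\left(\frac{\log(2+\nu(H))+\log(1/\delta)}{\varepsilon}\right).$$

*Proof.* We begin with the lower bound. Let $k=\nu(H)\ge1$ pairs be independent and in conflict. By invariance, for every $A\subseteq\{1,\dots,k\}$ there is an episode on which $\theta_i$ yields $y'$ if $i\in A$ and $y$ otherwise. Put $D=\lfloor\log_2k\rfloor$ and index $2^D$ of the $\theta_i$ by bit strings. The sets $A$ given by the individual bits yield $D$ episodes on which all labelings by $y$ and $y'$ occur. Moreover, whatever the value of $\nu(H)$, two instances differ on some episode and agree on the empty one. The standard bounds $\Omega((D-1)/\varepsilon)$ and $\Omega(\log(1/\delta)/\varepsilon)$ for binary classes [17] give the claim.

For the upper bound, fix a nonempty episode $w$ of length at most $H$, a reward sequence $y$ of length $|w|-1$, and rewards $r\ne r'$. Consider all pairs $P=(\theta,\theta')$ of vectors of equal shape with $C_\theta(w)=yr$ and $C_{\theta'}(w)=yr'$. Embed the $d$ axes as disjoint open intervals in a compact segment. Let $I(P)$ be the union of the closed intervals between the two values of a hole, taken over the holes where $\theta$ and $\theta'$ differ.

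Suppose that $K$ of the sets $I(P)$ are pairwise disjoint. Join two of these pairs if an entry of one lies in the set of the other. A pair has $2p$ entries, so every subgraph on $n$ vertices has at most $2pn$ edges. The graph is therefore $(4p+1)$-colorable. Within a color class, switching the vector chosen from one pair changes no comparison. Hence each class is independent, and $K\le(4p+1)\nu(H)$. By the piercing theorem and compactness, $O(\nu(H))$ points meet all sets $I(P)$.

Collect these points for all $r,r'$. Define the *cell* of $\theta$ by its shape and the three-way comparisons of its entries with these points. Among the instances whose rewards on $w$ begin with $y$, the cell determines the last reward. Let $g_\theta(w,y)$ be this function of the cell, with a fixed default on cells that contain no such instance.

By induction on the length, iterating $g_\theta$ along the prefixes of an episode produces the rewards of $C_\theta$. On any $D\ge1$ arguments, the rules $g_\theta$ have $O((D(\nu(H)+1))^p)$ restrictions. Their DS dimension is thus $O(\log(2+\nu(H)))$, and the theorem on learning sequences applies. ∎

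## 4 Ordered Systems

To understand the conflict number, we will run many pairs of instances on the same episode. Removing a pair does not disturb the others. In this section, we show that this property alone forces a gap.

**Definition 4 (Ordered system).** An ordered system consists of a finite set $V$, distinct states $v_I,v_F\in V$, and a set $T$ of words over $V\times V$ that is closed under deleting letters. A line of $k$ agents can step from $u_1\cdots u_k$ to $v_1\cdots v_k$ if $(u_1,v_1)\cdots(u_k,v_k)\in T$. The *capacity* $\kappa(H)$ is the supremum of all $k$ such that $v_I^k$ reaches $v_F^k$ in at most $H$ steps.

In the Tower of Hanoi, the agents are the disks and the states are the pegs.

**Theorem 2 (Capacity gap).** *Every ordered system satisfies one of the following for some $c,C>0$ and all large $H$:*

1. $\kappa(H)\le C$;
2. $c\log H\le\kappa(H)\le(\log H)^C$;
3. $\kappa(H)\ge H^c$.

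The idea is as follows. During a run, a large group of agents can wait while another group does difficult work. In the Tower of Hanoi, larger disks wait while smaller ones move. If the capacity exceeds every power of $\log H$, such waiting groups must occur on both sides of the working group. Agents can then pass from one waiting group to the other, one at a time, which takes polynomial time.

### 4.1 Patterns

A *pattern* is a word over $V\times V$ in which some letters carry a star. We write it as $\alpha\to\beta$, where $\alpha$ and $\beta$ are words over $V$ with the same starred positions. The word $\pi^{(n)}$ arises from a pattern $\pi$ by replacing each starred letter by $n$ copies. The *derivable* patterns are generated by four rules.

- **(P1)** Every $\alpha\to\alpha$ is derivable, and so is every $\pi$ with $\pi^{(n)}\in T$ for all $n$.
- **(P2)** Deleting letters or removing stars preserves derivability.
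- **(P3)** If $\alpha\to\beta$ and $\beta\to\gamma$ are derivable, so is $\alpha\to\gamma$.
- **(P4, sweep)** If $\alpha\,v^*u\,u^*\beta\to\alpha\,v^*v\,u^*\beta$ or $\alpha\,u^*u\,v^*\beta\to\alpha\,u^*v\,v^*\beta$ is derivable, so is $\alpha\,u^*\beta\to\alpha\,v^*\beta$.

If $\pi$ is derivable, then $\pi^{(n)}$ is realized by a run whose length is polynomial in $n$. This follows by induction on the derivation. For (P4), we use the premise $n$ times, deleting surplus agents each time.

**Proposition 1.** *If $v_I^*\to v_F^*$ is not derivable, then $\kappa(H)\le(\log H)^C$ for some $C$ and all large $H$.*

*Proof of Theorem 2.* If $v_I^*\to v_F^*$ is derivable, we are in case 3. Otherwise, Proposition 1 gives the upper bound of case 2. If $\kappa$ is unbounded, then $v_I^k$ reaches $v_F^k$ for every $k$. A shortest run has fewer than $|V|^k$ steps, which gives the lower bound. ∎

The rest of this section proves Proposition 1. By the finite basis theorem, we fix $\ell$ such that every underivable pattern has an underivable subword with at most $\ell$ letters.

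### 4.2 Obstructions

Assume that Proposition 1 fails. Then $v_I^*\to v_F^*$ is not derivable, and for each $\iota\in\mathbb N$ some run of length $H_\iota$ moves at least $h_\iota^{\,\iota}$ agents from $v_I$ to $v_F$, where $h_\iota=2+\lceil\log_2H_\iota\rceil$.

We work in an ultraproduct of these runs. That is, we fix a nonprincipal ultrafilter on $\mathbb N$. Numbers, times, agents, and sets of agents are sequences indexed by $\iota$, and a relation between them holds if it holds for ultrafilter-many $\iota$. The words *constant* and *finite* refer to bounds independent of $\iota$.

A number is *small* if it is at most $h^c$ for a constant $c$, and *large* otherwise. A set is large if its size is. The set of all agents is large. Square roots of large numbers are large, and so are quotients of large numbers by small ones. To *shrink* a large set is to replace it by a large subset. We can shrink a set into one part of any finite partition. By cutting at medians, we can also shrink two sets so that one lies entirely to the left of the other, written $X<Y$.

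A *window* is a time interval of the run. Given a window $J$ and a set $Y$, write down the states of all agents at both ends of $J$ and star the agents in $Y$. The *defect* $\Delta(Y,J)$ is the least number of stars whose removal makes this pattern derivable. Removing all stars suffices by (P1) and (P3). By (P2) and (P3), the defect is monotone in $Y$ and subadditive over consecutive windows.

A set $Y$ is *calm* in a window $I$ if $\Delta(Y,J)$ is small for every window $J\subseteq I$. Otherwise it is *wild* in $I$. Calmness passes to subsets and subwindows.

A *frame* consists of a window and a finite list of entries $e_1<\dots<e_l$. Each entry is either a single agent or a *star*: a large set whose agents share their state at the start of the window and share their state at its end. A frame displays a pattern with one letter per entry. An *obstruction* is a frame with at most $\ell$ entries whose pattern is not derivable. It remains one when its stars are shrunk.

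**Lemma 2.**

*(a) If $Y$ is wild in $I$, some obstruction has its window in $I$ and its stars in $Y$.*

*(b) If all stars of an obstruction have at least $n$ agents, their union has defect at least $n$ on its window. Consequently, a frame displays a derivable pattern if the union of its stars is calm in its window.*

*(c) Every set is calm in every window of length at most one.*

*(d) Let $U$ be a union of finitely many disjoint sets of the same large size $n$. If $\Delta(U,J)<\sqrt n$ for all $J\subseteq I$, then these sets can be shrunk so that their union is calm in $I$.*

*Proof.* (a) Choose $J\subseteq I$ with large defect. Repeatedly select an underivable subword with at most $\ell$ letters and remove its stars. Each such subword has a star. We obtain a large number of occurrences with disjoint sets of starred agents, and a large number $K$ of them display the same pattern, with $l$ letters.

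For each position $j$, sort the agents used there as $a_{j,1}\le\dots\le a_{j,K}$. Then $a_{j,i}<a_{j+1,i}$ for all $i$. As entry $j$, take the $j$-th block of $\lfloor K/l\rfloor$ consecutive terms of list $j$, or one of these terms if the letter has no star.

(b) After fewer than $n$ removals, each star of the obstruction retains a starred agent. The underivable pattern thus remains a subword. For the consequence, every frame with an underivable pattern contains an obstruction as a sublist.

(c) A frame on such a window displays a pattern covered by (P1). Now apply (a).

(d) For each $J\subseteq I$, fix a set of fewer than $\sqrt n$ agents that witnesses the defect. Keep each agent of $U$ independently with probability $n^{-1/2}$. We keep $3h$ or more agents of a given witness set with probability at most $1/(3h)!\le2^{1-3h}$, and there are at most $2^{2h-2}$ windows. By Chebyshev's inequality, each of the given sets keeps at least $\sqrt n/2$ agents with probability at least $1-4/\sqrt n$. Hence some outcome has large sets and all defects below $3h$. ∎

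### 4.3 Sites and Parking

A union of calm sets can be wild, so we must track several sets together. A finite family of disjoint large sets is *critical* in $I$ if its union is wild in $I$ but every proper subfamily has a calm union. It is *stable* if it remains critical however its members are shrunk.

**Lemma 3.** *Let $Y$ be wild in $I$ and partitioned into finitely many parts. Then $Y$ contains a family $X_1<\dots<X_l$ with $l\le\ell$ that is stable in $I$ and has each member inside one part.*

*Proof.* Take an obstruction from Lemma 2(a) and shrink each star into one part. For each subfamily of the stars in turn, shrink it to have a calm union in $I$ if this is possible. By Lemma 2(b), the union of all stars is still wild. A minimal subfamily with a wild union is stable. ∎

The set of all agents is wild, so critical families exist. Apply Lemma 3 to the union of a critical family, with its members as parts. The resulting stable family has a member in every part. Thus critical families have a maximum size $m\le\ell$, and some stable family $R_1<\dots<R_m$, in a window $I_0$, attains it. We call the sets $R_i$ *regions*.

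A *site* $(I;X_1,\dots,X_m)$ is a family with $X_i\subseteq R_i$ that is stable in a window $I\subseteq I_0$. A *subsite* is a site whose window and sets are contained in those of the given one. Shrinking a site gives a subsite. We use the following consequence of Lemma 3 repeatedly.

> **(S)** Let $Y\subseteq\bigcup_iR_i$ be wild in $I\subseteq I_0$ and partitioned into finitely many parts. Then $Y$ contains a site with window $I$ that has each set inside one part.

Indeed, refine the partition by the regions. The family of Lemma 3 meets every region because the regions are critical, and it has at most $m$ members.

A set $Y\subseteq R_i$ is *parked* for a site $(I;X_1,\dots,X_m)$ if $Y\cup\bigcup_{j\ne i}X_j$ is calm in $I$. This property passes to subsites. By (S), a finite union of parked subsets of $R_i$ is parked.

We say that $(i,\text{left})$ is *available* in a site if some large subset of its $i$-th set is parked for a subsite and lies to the left of the $i$-th set of that subsite. We define $(i,\text{right})$ likewise. Whatever is available in a subsite is available in the site. We replace $(I_0;R_1,\dots,R_m)$ by a site with the fewest available pairs. From now on, the same pairs are available in all sites.

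A region is *mobile* if one of its two sides is available. If any large subset of $R_i$ is parked for any site, then $R_i$ is mobile, because we can shrink the subset and the site to separate them.

**Lemma 4.** *Let $(I;X_1,\dots,X_m)$ be a site, and let $Y_j\subseteq R_j$ be large sets whose union is calm in $I$. Then some $Y_i$ is parked for a site whose $i$-th set lies in $X_i$.*

*Proof.* Take the largest $i\le m$ such that $Y_1\cup\dots\cup Y_{i-1}\cup X_i\cup\dots\cup X_m$ is wild in $I$. By (S), this union contains a site. Replacing $X_i$ by $Y_i$ makes the union calm, so $Y_i$ is parked for that site. ∎

The next lemma explains the polylogarithmic bound.

**Lemma 5.** *Both sides of some region are available.*

*Proof.* Otherwise, choose an unavailable side for each region. Cut $h+1$ consecutive blocks of a common large size $n$ from each region, numbered $0,\dots,h$ starting from the chosen side. Let $U_k$ be the union of the blocks numbered $k$.

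By stability and Lemma 2(d), $U_k$ has defect at least $\sqrt n$ on some window in $I_0$. Let $\lambda_k$ be the least length of such a window. Lemma 2(c) gives $\lambda_0\ge2$, and clearly $\lambda_h\le2^h$. Hence $\lambda_k>\lceil\lambda_{k+1}/2\rceil$ for some $k$.

On one half $J$ of a shortest window for $U_{k+1}$, the defect of $U_{k+1}$ is at least $\sqrt n/2$. Thus $U_{k+1}$ contains a site with window $J$. Since $J$ is shorter than $\lambda_k$, Lemma 2(d) shrinks the blocks of $U_k$ to sets whose union is calm in $J$. By Lemma 4, one of these sets is parked on the chosen side of its region, a contradiction. ∎

**Lemma 6.** *Let $R_z$ be mobile, $(I;X_1,\dots,X_m)$ a site, and $Y\subseteq R_z$ large. There is a site $(I';X_1',\dots,X_m')$ with $I'\subseteq I$, $X'_z\subseteq X_z\cup Y$, and $X'_j\subseteq X_j$ for $j\ne z$, for which a large subset of $Y$ is parked and lies on one side of $X'_z$.*

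*Proof.* Replace $X_z$ by $Y$. If the resulting family can be shrunk to have a calm union in $I$, shrink $Y$ and the given site accordingly, and then separate $Y$ from $X_z$. Otherwise, the resulting family is a site, and we use an available side in it. ∎

### 4.4 A Tree of Obstructions

By Lemma 5, one of two cases holds.

- **Case A.** Two different regions $R_z$ and $R_{z'}$ are mobile.
- **Case B.** Exactly one region $R_z$ is mobile, and both its sides are available.

Case B needs some preparation. Call a set $Y\subseteq R_z$ *busy* in $I$ if $Y\cup\bigcup_{j\ne z}R_j$ is wild in $I$.

**Lemma 7.** *In Case B, a set $Y\subseteq R_z$ that is parked for a site $(I;X_1,\dots,X_m)$ is not busy in $I$.*

*Proof.* Otherwise, (S) gives a site $(I;X'_1,\dots,X'_m)$ with $X'_z\subseteq Y$. Apply Lemma 4 to this site, with $Y_z=X'_z$ and $Y_j=X_j$ for $j\ne z$. The resulting index $i$ is not $z$, because the union of a site is wild. Hence a second region is mobile, a contradiction. ∎

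A frame is *inside* a site if its window lies in that of the site and each star lies in one of the site's sets. Its *rank* is the number of its stars in $R_z$ that are busy in its window. For each site, consider the least rank of an obstruction inside it. This number is at most $\ell$ and cannot decrease on passing to a subsite. In Case B, choose a site $B_0$ that maximizes it, with value $r$. Then:

> **(R)** Every subsite of $B_0$ has an obstruction of rank $r$ inside it. Every frame inside $B_0$ of rank less than $r$ displays a derivable pattern.

In Case A, let $B_0$ be any site.

**Lemma 8.** *Let $O$ be an obstruction with window $[t_0,t_3]$ inside a site $B$. There are times $t_0\le t_1\le t_2\le t_3$, subsites $B_1,B_2,B_3$ of $B$ with the window of $B_i$ in $[t_{i-1},t_i]$, and a shrinking of the stars of $O$, such that the following hold.*

1. *The union of the stars is calm in $[t_0,t_1]$ and in $[t_2,t_3]$.*
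2. *In Case A, all stars in $R_z$ are parked for $B_1$, and all stars in $R_{z'}$ are parked for $B_3$.*
3. *In Case B, one star, called the pivot, is busy in $[t_0,t_3]$ and stays so when shrunk. It is parked for each $B_i$ and lies on one side of the $z$-th set of $B_i$. These sides differ for $B_1$ and $B_2$.*

*Proof.* Shrink the stars to a common size $n$, and let $U$ be their union. Let $t_1\in[t_0,t_3]$ be maximal such that $\Delta(U,J)<\sqrt n$ for all $J\subseteq[t_0,t_1]$. Lemma 2(b) gives $t_1<t_3$, so some window ending at $t_1+1$ has defect at least $\sqrt n$. By subadditivity and Lemma 2(c), $U$ is wild in $[t_0,t_1]$. It therefore contains a site $B_1$ with this window.

Using Lemma 2(d), shrink the stars to have a calm union in $[t_0,t_1]$. Shrink them further so that each has a single state at time $t_1$. The pattern displayed on $[t_0,t_1]$ is derivable, so by (P3) the entries form an obstruction on $[t_1,t_3]$. Repeating the construction backwards in time gives $t_2$ and $B_3$ and leaves an obstruction on $[t_1,t_2]$. By (S), its stars contain a site $B_2$ with each set inside one star.

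In Case A, apply Lemma 6 to $B_1$ and each star in $R_z$ in turn. Stars that are already parked remain so, because the window and the sets in the other regions only get smaller. Do the same for $B_3$ and $R_{z'}$.

In Case B, the pivot is the star that contains the $z$-th set of $B_2$, and we shrink it to that set. By stability, all its large subsets are busy. Apply Lemma 6 to the pivot and $B_1$, and then to the pivot and $B_3$. Finally, shrink the $z$-th set of $B_2$ to the current pivot, and use the availability of the side opposite to the one obtained for $B_1$. ∎

Starting from $B_0$, we build a complete ternary tree of sufficiently large constant depth. At each node $a$, we choose an obstruction $O_a$ inside its site, of rank $r$ in Case B. Lemma 8 supplies the sites of the three children. Let $\tau_a$ be the start of the window of $O_a$. When the tree is complete, we shrink all stars so that each has a single state at each of the times $\tau_a$. Shrinking does not increase ranks.

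Cut the line of agents into $m$ intervals, called *zones*, such that zone $i$ contains $R_i$. We color each pair of a node $a$ and a proper descendant $c$ by the following data:

- the pattern of $O_a$ and the zones of its entries;
- in Case B, the positions of its busy stars and its pivot, and the pivot's three sides;
- the states of the entries of $O_a$ at time $\tau_c$.

The number of colors does not depend on the depth. A *copy* of a ternary tree places child $i$ of each node somewhere in the $i$-th subtree of that node. There is a copy with four levels in which the color of $(a,c)$ depends only on the direction $i$ from $a$ to $c$.

This Ramsey statement is a special case of Milliken's theorem [18], and we include the short argument. By König's lemma, it suffices to treat the infinite tree. Call a set dense in a subtree if it meets every subtree of it. If a dense set is finitely colored, some color class is dense in a smaller subtree. Pick a node of the current dense set. In each of its three subtrees, pass to a smaller subtree and a dense subset on which the color with this node is constant, and continue. In the resulting copy, colors depend only on the ancestor and the direction. Now color each node by its three colors and pass to a dense class once more.

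From now on, nodes and children refer to this copy, and $ci$ denotes child $i$ of $c$. All inner nodes have the same underivable pattern $\alpha\to\beta$. Let $\gamma_i$ be the word of states, with stars, that $O_a$ shows at time $\tau_c$ when $c$ lies in direction $i$ from $a$.

For $i<j$, consider the window $K=[\tau_{ci},\tau_{cj}]$. On $K$, the entries of $O_c$ display $\gamma_i\to\gamma_j$. If $c$ lies in direction $k$ from $a$, then the entries of $O_a$ display $\gamma_k\to\gamma_k$. By mixing entries of different nodes, we can thus change one part of a word while the rest stays fixed.

*Proof of Proposition 1.* By Lemma 8(1) and Lemma 2(b), the patterns $\alpha\to\gamma_1$ and $\gamma_3\to\beta$ are derivable. We derive $\gamma_1\to\gamma_3$. By (P3), this contradicts the underivability of $\alpha\to\beta$.

*Case A.* Let $\gamma$ agree with $\gamma_1$ in zone $z$ and with $\gamma_3$ elsewhere, and let $a$ be the root.

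First, put $c=a1$. On $[\tau_{c1},\tau_{c3}]$, take the entries of $O_a$ in zone $z$ and those of $O_c$ elsewhere. This frame displays $\gamma_1\to\gamma$. Its stars have a calm union, because those from $O_a$ are parked for a site that has $O_c$ inside it. So the pattern is derivable.

Second, put $b=a3$ and $c=b3$. On $[\tau_{c1},\tau_{c3}]$, take the entries of $O_a$ in zone $z'$, those of $O_c$ in zone $z$, and those of $O_b$ elsewhere. This frame displays $\gamma\to\gamma_3$. The stars from $O_a$ are parked for a site that has $O_b$ and $O_c$ inside it, so this pattern is derivable too.

*Case B.* We derive $\gamma_i\to\gamma_j$ whenever $i<j$ and the pivot has different sides for $i$ and $j$. This suffices: the sides for 1 and 2 differ, so we can go from 1 to 3 either directly or through 2.

Let $a$ be the root, $b=ai$, $c=bj$, and $K=[\tau_{ci},\tau_{cj}]$. Write the entries of $O_a$ as $E_a,Y_a,F_a$, where $Y_a$ is the pivot and $E_a,F_a$ are the lists before and after it. Use the same notation for $b$ and $c$. Correspondingly, write $\gamma_i=\eta_i\,u^*\varphi_i$ and $\gamma_j=\eta_j\,v^*\varphi_j$.

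By symmetry, assume $Y_b<Y_c<Y_a$, and pick one agent $y\in Y_c$. Each of the following lists is in increasing order and forms a frame on $K$.

| Entries | Displayed pattern |
|---|---|
| $E_c,\ Y_a,\ F_a$ | $\eta_i\,u^*\varphi_i\to\eta_j\,u^*\varphi_i$ |
| $E_b,\ Y_b,\ y,\ Y_a,\ F_a$ | $\eta_j\,v^*u\,u^*\varphi_i\to\eta_j\,v^*v\,u^*\varphi_i$ |
| $E_b,\ Y_b,\ F_c$ | $\eta_j\,v^*\varphi_i\to\eta_j\,v^*\varphi_j$ |

By Lemma 7, $Y_a$ and $Y_b$ are not busy in $K$. The three obstructions have their busy stars at the same positions, and the pivot is one of them. A star that is not busy in its own window is not busy in the subwindow $K$. Each frame therefore has rank at most $r-1$, and its pattern is derivable by (R).

Rule (P4) turns the second pattern into $\eta_j\,u^*\varphi_i\to\eta_j\,v^*\varphi_i$. Composing this with the first and third patterns gives $\gamma_i\to\gamma_j$. ∎

## 5 Learning Rates of Sketches

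In this section, we combine Theorems 1 and 2.

**Theorem 3 (Three rates).** *For every nontrivial sketch, there is a function $\rho(H)\in\{1,\log\log H,\log H\}$ such that*
$$M(H,\varepsilon,\delta)=\Theta\!\left(\frac{\rho(H)+\log(1/\delta)}{\varepsilon}\right).$$

*Proof.* Call a sequence of pairs a *$\sigma$-sequence* if $(\theta_i,\theta_i',\theta_j,\theta_j')$ has shape $\sigma$ for all $i<j$. Apply the theorem on homogeneous subsets to each comparison in turn, with the index as an additional coordinate. It follows that every sequence of $k\ge2$ pairs contains a $\sigma$-sequence of length at least $k^c$ for some $\sigma$.

There are finitely many shapes $\sigma$. Call $\sigma$ *admissible* if there are arbitrarily long $\sigma$-sequences of independent pairs. For admissible $\sigma$, we count a single pair as a $\sigma$-sequence if it occurs in a longer one. All $\sigma$-sequences of a given length then have the same shape and are independent.

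For admissible $\sigma$, define an ordered system with $V=(Q\times Q)\cup\{v_F\}$ and $v_I=(q_0,q_0)$. Its $k$ agents are the pairs of a $\sigma$-sequence, and an agent's state lists the SRM states of its two instances. In a step, all $2k$ instances read one environment state. The step is allowed in two situations:

- All instances output the same reward. The agents then move to their new SRM states.
- All $\theta_i$ output one reward and all $\theta_i'$ output another. All agents then move to $v_F$.

By invariance, the steps do not depend on the chosen $\sigma$-sequence. Subsequences of $\sigma$-sequences are $\sigma$-sequences, so the steps are closed under deleting letters. Runs from $v_I^k$ to $v_F^k$ correspond to episodes on which the $k$ pairs are in conflict.

Let $\bar\kappa(H)$ be the maximum capacity of these finitely many systems, or zero if there are none. For a constant $C$, we obtain
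$$\bar\kappa(H)\le\nu(H)\le(C+\bar\kappa(H))^C.$$
By Theorem 2 and Lemma 1, $\log(2+\nu(H))$ has order $1$, $\log\log H$, or $\log H$. Theorem 1 completes the proof. ∎

**Corollary 1 (Deciding the logarithmic rate).** *Given a nontrivial sketch with rational rewards, it is decidable whether $\rho(H)=\log H$.*

*Proof.* The rate is $\log H$ exactly if $v_I^*\to v_F^*$ is derivable for some admissible $\sigma$. Admissibility can be tested on three pairs, because consistency of a total preorder is a condition on triples.

The set $T$ is effectively regular. To see this, annotate each agent with the truth values of its atoms. Constraints of the forms $x\ge b$ and $x<b$ are jointly satisfiable if every two are, so an automaton can check the annotation. From $T$, compute a bound $n$ on the lengths of its minimal missing subwords. The condition in (P1) is then the regular condition $\pi^{(n)}\in T$.

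Now run two searches in parallel. The first enumerates derivations. The second enumerates finite sets of forbidden subwords, and tests whether the patterns avoiding them satisfy (P1)–(P4) and exclude $v_I^*\to v_F^*$. These tests are inclusions between effectively regular languages. By the finite basis theorem, exactly one search succeeds. ∎

## 6 Example Tasks

In this section, we show that all three rates occur. In each case, the two ends of one interval suffice as holes.

### 6.1 Rewarded Subtasks

**Proposition 2 (Constant rate).** *Suppose that transitions with the same source and the same reward always have the same target. Then $\nu(H)\le d$.*

*Proof.* Instances in conflict agree on all earlier rewards, so they are in the same SRM state before the last step. The last environment state must therefore separate every pair. Lemma 1 applies. ∎

This covers the task of reaching one unknown interval, as well as the Office World sketch of Section 2.

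### 6.2 An Unrewarded Subtask

Consider a sketch with two SRM states. It moves from $q_0$ to $q_1$ when $b_1\le x<b_2$. In $q_1$, it pays 1 when $x<0$. All other rewards are zero.

**Proposition 3 (Logarithmic rate).** *This sketch has $\nu(H)\ge H-1$.*

*Proof.* For $1\le i<H$, pair the interval $[i-\frac14,i+\frac14)$ with $[i+\frac18,i+\frac14)$. These pairs are independent and in conflict on the episode $1,2,\dots,H-1,-1$. ∎

A sketch whose only cycles are self-loops always has one of the two rates seen so far. Indeed, given $k$ pairs in conflict, we can delete every step before the last in which no instance changes its state. At most $2k|Q|$ steps remain, so an unbounded conflict number is linear in $H$.

### 6.3 The Tower of Hanoi

The last sketch has a variable $x$ with holes $b_1,b_2$. A value of $x$ is *below* an instance if $x<b_1$, *inside* it if $b_1\le x<b_2$, and *above* it otherwise. We view the instance as a disk, with larger disks further to the right. A second variable, with constant thresholds only, selects a command $P\to P'$ between two of three pegs $A,B,C$.

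The SRM stores a peg, initially $A$. It reads the episode in rounds of three steps and takes the command from the third step.

| The three values of $x$ | Requirement | Effect |
|---|---|---|
| below, below, below | none | keep the peg |
| below, inside, above | the peg is $P$ | move to $P'$ |
| above, above, above | the peg is neither $P$ nor $P'$ | keep the peg |

In every other situation, the instance *fails*: it outputs 1 at the end of the round and enters a sink. All other rewards are zero.

**Proposition 4 (Doubly logarithmic rate).** *This sketch has $\nu(H)=\Theta(\log H)$.*

*Proof.* For the lower bound, take $2k$ nonempty intervals with gaps between them, and pair consecutive ones. These pairs are independent. A round can carry out any legal Hanoi move on the intervals without a failure. In fewer than $2^{2k}$ moves, we can place the odd disks on $A$ and the even disks on $B$. A final round above all intervals, with the command $B\to C$, makes exactly the even disks fail. Thus $\nu(3\cdot4^k)\ge k$.

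For the upper bound, take any independent pairs in conflict. In each pair, one instance fails in the last round, and neither fails earlier. Consider the earlier rounds. If two of the instances see different triples in one round, then some value is below one and above the other, so their intervals are disjoint. If two instances move in the same round, their intervals intersect, so they see the same triples in all earlier rounds. Hence the nonempty sets of instances moved in individual rounds are equal or disjoint. Let $n$ be the number of these sets.

Choose one representative from each set. The representatives have disjoint intervals and play a legal game of Hanoi in which every disk moves. Before the largest one first moves, the other $n-1$ must be transferred from $A$ to another peg. This takes at least $2^{n-1}-1$ moves, so $n\le1+\log_2H$.

Now consider one of the pairs. If its instances belong to the same moved set, or neither belongs to any, they are on the same peg before the last round. A value in that round must then separate them. Otherwise, some moved set contains exactly one of them, and a value in the first round that moves this set separates them. So $3(n+1)$ values separate all pairs, and Lemma 1 gives $\nu(H)\le3\log_2H+6$. ∎

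## 7 Conclusion

We have shown that learning the box thresholds of an SRM takes a number of episodes of order $1$, $\log\log H$, or $\log H$. If the rewards reveal every change of the SRM state, the episode length costs nothing. A single unrewarded subtask can cause the largest possible dependence. The intermediate rate requires cycles other than self-loops, and our example for it uses the same interval in several SRM states.

These results concern the prediction of rewards under a fixed distribution of episodes, and they do not address exploration. The optimal learner need not be efficient or return an instance of the sketch, and we do not claim that LSRM-FT attains its rate. Our proof also gives no explicit constants in Theorem 2. Finally, it relies on the invariance of box guards under increasing maps, so it does not cover general linear guards.
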